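# Privacy, Accuracy, and Consistency at Every Order: Tight Bounds for Contingency Table Release

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistical agencies publish marginals of contingency tables, and these should be private, accurate, and consistent with one another. Barak, Chaudhuri, Dwork, Kale, McSherry, and Talwar obtained all three properties, with error independent of the size of the data set. We ask how small that error can be.

For the set of all $j$-way marginals on $k$ binary attributes, we determine the optimal $L1$ error under $\epsilon$-differential privacy up to an absolute constant, for every $1\le j\le k$. Earlier tight bounds took $j$ to be constant. For an arbitrary set of marginals of order at most $j$, we give a convex program that determines the optimal error within a factor $O(\sqrt j)$. Our mechanisms always output a non-negative integral table, while our lower bounds allow inconsistent output.

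**Keywords:** Differential privacy, marginals, synthetic data, lower bounds

## 1. INTRODUCTION

The release of marginals was among the first problems studied under differential privacy [1, 7]. Its optimal error is understood when each marginal involves a constant number of attributes and errors are averaged over cells. This paper lets the order grow, and asks that every released table be accurate.

### 1.1 Contingency Table Release

A data set with $k$ binary attributes is described by its contingency table $x$, which counts the occurrences of each possible record. For $\alpha\subseteq[k]$, the marginal $C^\alpha x$ counts the occurrences of each setting of the attributes in $\alpha$.

A *workload* is a family $A$ of non-empty sets $\alpha$ that together cover $[k]$. Its *order* $j$ is the largest $|\alpha|$, and $B$ denotes its downward closure. The *complete workload* $A_{j,k}$ consists of all sets of size $j$.

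Barak et al. [1, Theorem 7] privately compute a non-negative integral table $x'$ such that, with probability $1-\delta$, every $\alpha\in A$ satisfies
$$\|C^\alpha x-C^\alpha x'\|_1\le 2^{|\alpha|}\,8|B|\log(|B|/\delta)/\epsilon+|B|. \tag{1}$$

Later work went in three directions.

- **Geometric mechanisms.** The $K$-norm mechanism of Hardt and Talwar [10], applied with the error norm itself, gives $O((|B|+\log(1/\delta))/\epsilon)$. Its refinements [2, 10] are optimal for Euclidean error within factors polylogarithmic in the number of queries, which here are polynomial in $j\log k$.
- **Gaussian noise.** Xiao et al. [17] and Lebeda, Nikolov, and Tang [12] found the best Gaussian noise for every marginal workload. Such noise does not give pure privacy.
- **Minimax rates.** Nikolov [15, Theorem 25] proved tight bounds for the root mean squared error of $A_{j,k}$ with $j$ fixed. On large data sets the rate is $k^{(j+1)/2}/\epsilon$, with constants depending on $j$. Chen, Sridharan, and Steurer [4] recover his upper bounds by sketching. Fitzsimons [8] and Zou [18] bound the largest error for general queries, with bounds that grow with the data set.

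### 1.2 A Formal Statement of the Contribution

We write $\lesssim$, $\gtrsim$, and $\asymp$ for relations that hold up to absolute constants. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/4$.

#### 1.2.1 Privacy

DEFINITION 1 [7]. *A mechanism is $\epsilon$-differentially private if changing one record changes the probability of any set of outputs by a factor of at most $e^\epsilon$.*

#### 1.2.2 Accuracy

Let $\mathrm{opt}(A)$ be the infimum of those $R$ for which some $\epsilon$-differentially private mechanism has the following guarantee: on every table, with probability at least $1-\delta$, it reports all marginals in $A$ with $L1$ error at most $R$ each. As in (1), the guarantee must hold for data sets of every size.

THEOREM 1. *For all $1\le j\le k$,*
$$\mathrm{opt}(A_{j,k})\asymp\frac1\epsilon\left[\Big(1+\frac{k-j}{\sqrt k}\Big)\sum_{i=0}^j\sqrt{\binom ji\binom ki}+\log\frac1\delta\right].$$

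For example, take $j=k/2$ and constant $\epsilon,\delta$. Then (1) has order $k2^{1.5k}$ and the $K$-norm bound above has order $2^k$. The optimum has order $\sqrt k\,(27/4)^{k/4}$, about $\sqrt k\,2^{0.689k}$.

For general workloads, let $\sigma_\beta>0$ be a scale for each $\beta\in B$, and let $\lambda$ be a positive probability vector on $[k]$. Put $\lambda_\beta=\min_{i\in\beta}\lambda_i$ and $\lambda_\emptyset=1$, and define
$$\rho_\alpha^2=\sum_{\beta\subseteq\alpha}\sigma_\beta^2,\qquad \kappa^2=\sum_{\beta\in B}\frac1{\lambda_\beta\sigma_\beta^2},\qquad \Phi(A)=\inf_{\lambda,\sigma}\ \kappa\max_{\alpha\in A}\rho_\alpha .$$

THEOREM 2. *For every workload $A$ of order $j$,*
$$\frac{\Phi(A)/\sqrt j+\log(1/\delta)}\epsilon\ \lesssim\ \mathrm{opt}(A)\ \lesssim\ \frac{\Phi(A)+\log(1/\delta)}\epsilon .$$

Both ends occur: the upper for $A_{j,k}$ with $j\le k/2$, and the lower for $A_{k,k}$.

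The full upper bound is Theorem 8. Even with the untuned choice $\sigma_\beta=1$, $\lambda_i=1/k$, it replaces the right side of (1) by
$$O\Big(\big(2^{|\alpha|/2}\sqrt{k|B|}+\log(1/\delta)\big)/\epsilon\Big),$$
where always $k<|B|$.

#### 1.2.3 Consistency

Both upper bounds are attained by mechanisms that always output a non-negative integral table. The definition of $\mathrm{opt}$ imposes no such requirement.

### 1.3 Key Steps in the Solution

**Keep the Noise in a Box.** Following [1], we perturb Fourier coefficients and then find a nearest consistent table. To avoid a union bound over marginals, we use noise that usually lies in a box. Dagan and Kur [6] and Ghazi, Kumar, and Manurangsi [9] removed this union bound under approximate privacy. Our noise modifies the classical $\cos^2$ density of least Fisher information.

**Add Rare Spikes.** For each possible record we add, with small probability, a Laplace-distributed number of copies. Together with the smoothness of the base noise, this gives pure privacy. Bernoulli and Laplace draws are also used in the input smoothing of Zou [18].

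**Bound a Divergence.** Coefficients of many different scales contribute to the error together. Instead of a packing argument, we use the fact that privacy bounds the expected divergence of any vector field whose values are marginals of probability distributions. One field biases the attributes in turn, as in a Santha–Vazirani source, and gives Theorem 2.

**Tilt by a Random Polynomial.** A second field gives the sharp bound. It draws on Gromov's transport proof of the isoperimetric inequality and on Klartag's use of exponential tilts to estimate volumes [11].

## 2. NOTATION AND PRELIMINARIES

### 2.1 Marginals in the Fourier Basis

Records are elements of $U=\{\pm1\}^k$, and $\mathbb E_u$ denotes the uniform average over $U$. Let
$$\chi_\beta(u)=\prod_{i\in\beta}u_i,\qquad a_u=(\chi_\beta(u))_{\beta\in B},\qquad Fx=\sum_u x_ua_u.$$
For $z\in\mathbb R^B$ and $\alpha\in B$, put
$$z^\alpha(u)=\sum_{\beta\subseteq\alpha}z_\beta\chi_\beta(u),\qquad \|z\|_\alpha=\mathbb E_u|z^\alpha(u)|,\qquad \|z\|=\max_{\alpha\in A}\|z\|_\alpha .$$
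Adding $a_u$ to $z$ raises $z^\alpha$ by $2^{|\alpha|}$ on the records that agree with $u$ on $\alpha$, and leaves it unchanged elsewhere. Hence $\|Fx\|_\alpha=\|C^\alpha x\|_1$ and $\|a_u\|_\alpha=1$. By Parseval, $\|z\|_\alpha^2\le\sum_{\beta\subseteq\alpha}z_\beta^2$.

A positive density $g$ is *$\ell$-flat along $a$* if $|\log g(z+ta)-\log g(z)|\le\ell|t|$ for all $z,t$. It is *$\ell$-flat* if this holds along every $a_u$. Adding independent noise preserves flatness. Releasing $Fx$ plus $(\epsilon/2)$-flat noise is $\epsilon$-differentially private.

### 2.2 Weighting the Workload

Define
$$s^2=\sum_{\beta\in B}\sigma_\beta^{-2},\qquad \gamma(A)=\inf_\sigma s\max_{\alpha\in A}\rho_\alpha.$$
For a positive probability vector $p$ on $A$, let $c_\beta=(\sum_{\alpha\supseteq\beta}p_\alpha)^{1/2}$. The first formula below is, up to normalization, the Gaussian duality of [12].

LEMMA 3. $\gamma(A)=\sup_p\sum_\beta c_\beta$ *and* $\Phi(A)=\sup_p\inf_\lambda\sum_\beta c_\beta/\sqrt{\lambda_\beta}$.

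PROOF. The function $\kappa^2$ is jointly convex in $\lambda$ and $(\sigma_\beta^2)$. So the vectors $(\sigma_\beta^2)$ with $\kappa\le1$ for some $\lambda$ form a convex set. By the minimax theorem, $\Phi^2=\sup_p\inf\sum_\beta c_\beta^2\sigma_\beta^2$, with the infimum over this set. This infimum is concave in $p$, so positive $p$ suffice. For fixed $\lambda$ it equals $(\sum_\beta c_\beta/\sqrt{\lambda_\beta})^2$, by Cauchy–Schwarz. For $\gamma$, replace every $\lambda_\beta$ by 1. □

Cauchy–Schwarz also gives, for any numbers $t_\alpha$,
$$\Big(c_\beta^{-1}\sum_{\alpha\supseteq\beta}p_\alpha t_\alpha\Big)^2\le\sum_{\alpha\supseteq\beta}p_\alpha t_\alpha^2. \tag{2}$$

### 2.3 The Complete Workloads

For $A_{j,k}$, symmetry together with concavity in $p$ and convexity in $\lambda$ shows that uniform $p$ and $\lambda$ are optimal. Then $c_\beta^2=\binom j{|\beta|}/\binom k{|\beta|}$, and
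$$\gamma=\sum_{i=0}^j\sqrt{\binom ji\binom ki},\qquad \Phi=1+\sqrt k(\gamma-1)\asymp\sqrt k\,\gamma. \tag{3}$$
Put
$$L=1+\frac{(k-j)^2}k,\qquad \tau=\frac j{j+k},\qquad \Gamma^2=\tau^{-j}(1-\tau)^{-k}.$$
Theorem 1 asserts that $\epsilon\cdot\mathrm{opt}\asymp\sqrt L\,\gamma+\log(1/\delta)$.

Let $\nu_\tau$ be the law of a set containing each attribute independently with probability $\tau$. Let $\nu'$ be the law of a uniformly random set whose size is drawn from $\mathrm{Bin}(j,1-\tau)$. Substitution gives
$$c_\beta=\Gamma\sqrt{\nu_\tau(\beta)\nu'(\beta)}. \tag{4}$$
Thus $\gamma/\Gamma$ is the sum, over $i$, of the geometric mean of the masses that $\mathrm{Bin}(k,\tau)$ and $\mathrm{Bin}(j,1-\tau)$ give to $i$. These laws have the same mean. If $j\ge\omega k$ for a fixed $\omega>0$, Stirling's formula shows that both give mass $\Omega(k^{-1/2})$ to each of $\Omega(\sqrt k)$ integers near that mean. Therefore
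$$\Gamma\le K_\omega\gamma\quad\text{when } j\ge\omega k, \tag{5}$$
where $K_\omega$ depends only on $\omega$.

## 3. ALGORITHMS AND THEOREMS

We first build noise that is smooth and usually bounded, then make it flat, and finally restore consistency.

### 3.1 Noise in a Box

LEMMA 4. *Let $S\subseteq B$ be non-empty and $s_S^2=\sum_{\beta\in S}\sigma_\beta^{-2}$. There is a random $Z\in\mathbb R^S$ with a bounded positive $C^2$ density $g$ such that:*

1. *with probability at least $3/4$, $|Z_\beta|\le2\sigma_\beta$ for all $\beta\in S$;*
2. *$\partial_a^2\log g\ge-11s_S^2$ everywhere, for every $a\in\{\pm1\}^S$.*

PROOF. The numbers $t_\beta=(s_S\sigma_\beta)^{-2}$ sum to 1. Define
$$J(v)=\sum_\beta t_\beta v_\beta^2,\qquad \Lambda(v)=\sum_\beta\int_0^{v_\beta}\arctan(t/2)\,dt+|S|\,(J(v)-16)_+^3 .$$
The function $\Lambda$ is $C^2$ and superlinear, with positive definite Hessian. Its Legendre transform $\varphi$ is therefore $C^2$ and superlinear, and $v=\nabla\varphi(z)$ exactly when $z=\nabla\Lambda(v)$. At such a pair,
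$$\nabla^2\varphi(z)=(\nabla^2\Lambda(v))^{-1}\preceq\operatorname{diag}\Big(\frac2{4+v_\beta^2}+6|S|\,t_\beta(J(v)-16)_+^2\Big)^{-1}. \tag{6}$$
In particular $\nabla^2\varphi$ is bounded. Draw $z$ with density proportional to $e^{-\varphi}$, and set $Z_\beta=\sigma_\beta z_\beta$.

Integration by parts and (6) give
$$\mathbb E v_\beta^2=\mathbb E\,\partial_\beta^2\varphi\le2+\mathbb Ev_\beta^2/2.$$
So $\mathbb EJ(v)\le4$, and $J(v)\le16$ with probability at least $3/4$. On that event $|z_\beta|=|\arctan(v_\beta/2)|<2$ for every $\beta$.

Now let $e$ be a vector with $e_\beta^2=t_\beta$. By (6), $e^\top\nabla^2\varphi\,e$ is at most $2+J/2<11$ when $J\le17$, and at most $1/6$ otherwise. The vector $(a_\beta/\sigma_\beta)$ is $s_S$ times such an $e$, which proves the second claim. □

### 3.2 Pure Privacy

LEMMA 5. *Suppose $Z$ has a bounded positive $C^2$ density $g$ with $\partial_a^2\log g\ge-h$, where $h>0$. Let $0<\eta\le1$ and $r=\sqrt{h\log(e/\eta)}$. Independently of $Z$, let $w$ be zero with probability $1-\eta$, and otherwise have density $(r/2)e^{-r|t|}$. Then $Z+wa$ is $5r$-flat along $a$.*

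PROOF. The new density is $(1-\eta)g+\eta g_1$, where
$$g_1(z)=\frac r2\int g(z+ta)e^{-r|t|}\,dt$$
is $r$-flat along $a$. Fix $z$ and let $d=|\partial_a\log g(z)|$. It suffices to show that $d>4r$ implies $d\,g(z)\le4r\eta g_1(z)$.

Choose the sign of $a$ so that the derivative is positive, and put $\ell=\log(e/\eta)\ge1$. For $\ell/r\le t\le2\ell/r$ we have $ht^2/2\le rt$, so
$$g(z+ta)e^{-rt}\ge g(z)e^{(d-2r)t}\ge g(z)e^{d\ell/(2r)}.$$
Integrating over this interval gives
$$\eta g_1(z)/g(z)\ge\tfrac12e^{1+\ell(d/(2r)-1)}\ge\tfrac12e^{d/(2r)}\ge d/(4r).\qquad\square$$

We call $wa$ a *spike of rate $\eta$*. Independent spikes in several directions give flatness along each of them, since the other spikes are just independent noise.

The next observation is the reweighting behind the exponential mechanism [14].

LEMMA 6. *Let $g$ be $\ell$-flat, and let $N\ge0$ satisfy $|N(z+ta_u)-N(z)|\le d|t|$ for all $z,t,u$. Suppose $N=0$ with probability at least $1/2$ under $g$. Then the density proportional to $ge^{-N}$ is $(\ell+d)$-flat, and under it $\Pr[N>t]\le2e^{-t}$.*

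PROOF. The Lipschitz constants add, and the normalizing constant is at least $1/2$. □

### 3.3 Choosing the Scales

Say that noise $Z$ *fits* radii $(R_\alpha)_{\alpha\in A}$ if it is $(\epsilon/4)$-flat and, with probability at least $1/2$, $\|Z\|_\alpha\le R_\alpha$ for all $\alpha\in A$.

LEMMA 7. *(a) For every $A,\lambda,\sigma$, some noise fits radii $R_\alpha\lesssim\kappa\rho_\alpha/\epsilon$.*

*(b) For $A_{j,k}$, some noise fits radii $R_\alpha\lesssim\sqrt L\,\gamma/\epsilon$.*

PROOF. (a) For $l\ge1$, let
$$S_l=\{\beta\in B:2^{-l}<\lambda_\beta\le2^{1-l}\},\qquad k_l=1+|\{i:\lambda_i>2^{-l}\}|.$$
Non-empty layers $S_l$ have distinct values of $k_l$. The vectors $a_u$ have at most $2^{k_l-1}$ distinct restrictions to $S_l$.

On each non-empty layer, take the noise of Lemma 4 and add a spike of rate $2^{-k_l-1}$ along each restriction. The result is $O(\sqrt{k_l}\,s_{S_l})$-flat. With probability at least $1/2$, no spike occurs and $|Z_\beta|\le2\sigma_\beta$ throughout the layer.

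Apply Lemma 6 with
$$N(z)=3\sqrt{k_l}\,\Big(\max_{\beta\in S_l}|z_\beta|/\sigma_\beta-2\Big)_+.$$
The flatness keeps its order, and the probability that some $|Z_\beta|$ exceeds $3\sigma_\beta$ is at most $2e^{-3\sqrt{k_l}}$. These probabilities sum to less than $1/2$.

Draw the layers independently. With probability at least $1/2$, $\|Z\|_\alpha\le3\rho_\alpha$ for all $\alpha$. The total flatness is at most a constant times
$$\sum_l\sqrt{k_l}\,s_{S_l}\le\Big(\sum_lk_l2^{-l}\Big)^{1/2}\Big(\sum_l2^ls_{S_l}^2\Big)^{1/2}\le\sqrt3\cdot\sqrt2\,\kappa .$$
Scaling the noise by $O(\kappa/\epsilon)$ proves (a).

(b) If $j<0.8k$, then $L\asymp k$, and the claim follows from (a) and (3).

Otherwise take $\sigma_\beta^{-2}=\nu_\tau(\beta)$, so that $s\le1$ and $\rho_\alpha=\Gamma$. Put $\eta=\Gamma^22^{-j-k}$. In terms of the binary relative entropy,
$$0\le\log(1/\eta)=(j+k)\,\mathrm{KL}(\tau\,\|\,\tfrac12)\le(j+k)(1-2\tau)^2\le L.$$
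Take the noise of Lemma 4 on $B$. Add a spike $w_ua_u$ of rate $\eta$ for every $u\in U$, using $h=11$. The result is $O(\sqrt L)$-flat, and $\mathbb Ew_u^2\le\eta$.

Each cell of $C^\alpha w$ sums $2^{k-j}$ independent centered terms. Hence
$$\mathbb E\|Fw\|_\alpha\le2^j\sqrt{2^{k-j}\eta}=\Gamma.$$
The function $\|Fw\|_\alpha$ is 1-Lipschitz in each $w_u$, so by the Efron–Stein inequality its variance is at most $2^k\eta=2^{-j}\Gamma^2$. It therefore exceeds $3\Gamma$ with probability at most $2^{-j}/4$.

There are $\binom kj\le2^{0.73k}\le2^j$ marginals. So with probability at least $1/2$ the total noise has norm at most $5\Gamma$. Scale by $O(\sqrt L/\epsilon)$ and use (5). □

### 3.4 Algorithmic Recap

**Release**$(A,x)$:

1. Take a density $g$ and radii $R_\alpha$ from Lemma 7. Let $N(z)=\max_{\alpha\in A}(\|z\|_\alpha-R_\alpha)_+$.
2. Draw $Z$ with density proportional to $ge^{-\epsilon N/4}$, and set $y=Fx+Z$.
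3. Output a non-negative integral table $x'$ minimizing $N(y-Fx')$, breaking ties in a fixed order.

The minimum exists because $Fx'$ is an integer vector and $N$ has bounded sublevel sets.

THEOREM 8. ***Release** is $\epsilon$-differentially private. With probability at least $1-\delta$, for all $\alpha\in A$,*
$$\|C^\alpha x-C^\alpha x'\|_1\le2R_\alpha+8\log(2/\delta)/\epsilon .$$

PROOF. By Lemma 6, $Z$ is $(\epsilon/2)$-flat, and $N(Z)\le4\log(2/\delta)/\epsilon$ with probability at least $1-\delta$. Step 3 sees only $y$, so it preserves privacy. The true table is a candidate in that step, so $N(y-Fx')\le N(Z)$. The triangle inequality completes the proof. □

This proves the upper bounds in Theorems 1 and 2.

## 4. LOWER BOUNDS

Fix an $\epsilon$-differentially private mechanism that, on every table, has error at most $R$ with probability at least $1-\delta$.

Since only the $L1$ error is controlled, we will need to truncate. Fix a smooth non-decreasing function $\psi$ with $|\psi|\le2$ and $\psi(t)=t$ on $[-1,1]$. Write $\psi_r(t)=r\psi(t/r)$.

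### 4.1 From Mechanisms to Noise

Averaging over data sets to obtain data-independent noise is a known device [2]. We need a version that produces a smooth density.

LEMMA 9. *We have $\epsilon R\gtrsim\gamma(A)+\log(1/\delta)$. Moreover, there is a random $Z\in\mathbb R^B$ with a smooth, positive, $4\epsilon$-flat density such that $\mathbb E\|Z\|_\alpha\lesssim R$ for every $\alpha\in A$.*

PROOF. *The confidence term.* Let $t=\lfloor R\rfloor+1$. Compare $t$ copies of a record $u$ with $t$ copies of $-u$. Their marginals are $2t>2R$ apart, so $1-\delta\le e^{\epsilon t}\delta$. This forces $t\ge2$, and so $R\ge t/2\gtrsim\log(1/\delta)/\epsilon$.

*Lattice noise.* Replace the output by a point $y$ of the lattice $F(\mathbb Z^U)$ whose marginals are within $R$ of those reported, or by $0$ if there is none. Then $\|y-Fx\|\le2R$ with probability at least $3/4$.

Let $g_m$ be the law of $y-Fx$ when $x$ is uniform in $\{0,\dots,m\}^U$. Changing one record from $u$ to $u'$ shows that
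$$g_m(z)\le e^\epsilon g_m(z+a_u-a_{u'})+2/(m+1).$$
Take a pointwise limit along a subsequence. It has mass at least $3/4$ on the finite set of lattice points with $\|z\|\le2R$. Normalize it.

Next add $Ta_{u_0}$, where $u_0$ is fixed and $T$ is an independent integer with $\Pr[T=t]\propto e^{-\epsilon|t|}$. For an absolute constant $K$, the norm is now at most $2R+K/\epsilon$ with probability at least $1/2$. Reweight by $\exp(-\epsilon(\|z\|-2R-K/\epsilon)_+)$, as in Lemma 6.

We obtain lattice noise $Z_0$ whose probabilities change by a factor of at most $e^{3\epsilon}$ under any shift $\pm a_u$. It satisfies $R_0:=\mathbb E\|Z_0\|\lesssim R+1/\epsilon\lesssim R$.

*The term $\gamma$.* The number $2^{-|\alpha|}Z_0^\alpha(u)$ is an integer, and the shift $a_u$ raises it by 1. It is therefore non-zero with probability $\gtrsim1$, which gives $R_0\gtrsim2^j$.

Put $r=2R_0+2^j\lesssim R$. For any $p$, define
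$$T_u(z)=\sum_{\beta\in B}\frac{\chi_\beta(u)}{c_\beta}\sum_{\alpha\supseteq\beta}p_\alpha\,\mathbb E_{u'}\big[\psi_r(z^\alpha(u'))\chi_\beta(u')\big].$$
By (2) and Parseval, $\mathbb E_uT_u(z)^2\le4r^2$. The shift $a_u$ changes $z^\alpha$ only on the cell containing $u$, so
$$T_u(z+a_u)-T_u(z)\ge\sum_\beta\sum_{\alpha\supseteq\beta}\frac{p_\alpha}{c_\beta}\,\mathbf 1\big[|z^\alpha(u)|\le2R_0\big].$$
Average over $u$ and $z=Z_0$. By Markov's inequality the right side has mean at least $\frac12\sum_\beta c_\beta$. The left side has mean at most $(e^{3\epsilon}-1)\,2r$. Lemma 3 gives $\gamma\lesssim\epsilon R$.

*Smoothing.* Choose $\sigma$ with $s=\epsilon$ and $\max_\alpha\rho_\alpha\le2\gamma/\epsilon\lesssim R$. Form $Z$ by adding independent $N(0,\sigma_\beta^2)$ noise to each coordinate of $Z_0$. Then $\mathbb E\|Z\|_\alpha\lesssim R$.

The density $g$ of $Z$ is a mixture of translates of one Gaussian, so $\partial_{a_u}^2\log g\ge-\epsilon^2$. It also satisfies $g(z\pm a_u)\le e^{3\epsilon}g(z)$. Taylor's theorem gives $|\partial_{a_u}\log g|\le3\epsilon+\epsilon^2/2\le4\epsilon$. □

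For the rest of Section 4, $Z$ and $g$ denote this noise and its density.

LEMMA 10. *Let $\Psi(z)=Fw(z)$ be a $C^1$ vector field with $\operatorname{div}\Psi\ge0$ and $\mathbb E\|w(Z)\|_1\le1$. Then $\mathbb E\operatorname{div}\Psi(Z)\le4\epsilon$.*

PROOF. Integration by parts gives
$$\mathbb E\operatorname{div}\Psi=-\mathbb E\sum_uw_u\,\partial_{a_u}\log g\le4\epsilon.$$
To justify this bound, insert smooth cutoffs that increase to 1 and whose gradients tend uniformly to 0. The cutoff error vanishes because $\Psi(Z)$ is integrable, and the left side converges monotonically. □

### 4.2 Arbitrary Workloads

Fix $p$. Given an ordering of the attributes, let $B_i$ consist of the sets in $B$ whose last attribute is $i$. Given numbers $\theta_i\in[0,1/2]$, call $\alpha\in A$ *good* if $\sum_{i\in\alpha}\theta_i^2<1/4$. Put
$$\gamma_i=\sum_{\beta\in B_i}c_\beta,\qquad \gamma_i^*=\sum_{\beta\in B_i}\ \sum_{\text{good }\alpha\supseteq\beta}\frac{p_\alpha}{c_\beta}\ \le\ \gamma_i .$$

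LEMMA 11. $\sum_i(\theta_i\gamma_i^*)^{2/3}\lesssim(\epsilon R)^{2/3}$.

PROOF. Relabel so that the ordering is $1,\dots,k$.

*Thresholds.* For $i\in\alpha$, let
$$D_{\alpha,i}(z,u)=\sum_{\beta\in B_i,\ \beta\subseteq\alpha}z_\beta\chi_{\beta\setminus i}(u).$$
Choose $r_{\alpha,i}>0$ so that $|D_{\alpha,i}(Z,u)|>r_{\alpha,i}$ with probability exactly $1/100$, for independent uniform $u$.

Burkholder's inequality [3] states that a finite martingale with differences $d_i$ and final value $f$ satisfies $\Pr[\sum d_i^2>t^2]\lesssim\mathbb E|f|/t$. Apply it to $z^\alpha(u)=z_\emptyset+\sum_{i\in\alpha}u_iD_{\alpha,i}$, average over $Z$, and integrate the tail. With $t^2=\sum_{i\in\alpha}r_{\alpha,i}^2$, this gives
$$\frac{t^2}{100}=\mathbb E\sum_{i\in\alpha}r_{\alpha,i}^2\mathbf 1\big[|D_{\alpha,i}|>r_{\alpha,i}\big]\le\mathbb E\min\Big\{t^2,\sum_{i\in\alpha}D_{\alpha,i}^2\Big\}\lesssim tR .$$
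So $t\lesssim R$. Setting $r_i^2=\sum_{\alpha\ni i}p_\alpha r_{\alpha,i}^2$, we obtain
$$\sum_ir_i^2\lesssim R^2. \tag{7}$$

*The field.* For each $z$ we define a distribution $\mu_z$ on $U$ by specifying, in turn, the conditional mean $m_i$ of $u_i$ given $u_1,\dots,u_{i-1}$. Once $m_1,\dots,m_{i-1}$ are fixed, the functions
$$e_\xi(u)=\prod_{l\in\xi}\frac{u_l-m_l}{\sqrt{1-m_l^2}},\qquad \xi\subseteq[i-1],$$
are orthonormal under $\mu_z$, as one sees by integrating out the coordinates from last to first. For $\beta\in B_i$, set
$$y_\beta=\frac1{c_\beta}\sum_{\alpha\supseteq\beta}p_\alpha\mathbb E_u\big[\psi_{r_{\alpha,i}}(D_{\alpha,i})\chi_{\beta\setminus i}\big].$$
Then define
$$h_i=\frac1{10r_i}\sum_{\beta\in B_i}y_\beta e_{\beta\setminus i},\qquad m_i=\frac{\theta_i}2\psi(h_i).$$
Thus $|m_i|\le\theta_i$. By (2) and Parseval, $\sum_{\beta\in B_i}y_\beta^2\le4r_i^2$, so $\mathbb E_{\mu_z}h_i^2\le0.04$.

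Let $\Psi(z)=F\mu_z$. We have $\Psi_\emptyset=1$, and $\Psi_\beta=\mathbb E_{\mu_z}[m_i\chi_{\beta\setminus i}]$ for $\beta\in B_i$.

*Its divergence.* The law of $u_1,\dots,u_{i-1}$ and the functions $e_\xi$ above do not depend on the coordinates of $z$ in $B_i$. Move those coordinates in the direction $(\chi_{\beta\setminus i}(u))_{\beta\in B_i}$. Then $D_{\alpha,i}(z,u')$ changes at rate $2^{|\alpha\cap[i-1]|}$ if $u'$ agrees with $u$ on $\alpha\cap[i-1]$, and is otherwise constant. The chain rule gives
$$\sum_{\beta\in B_i}\frac{\partial\Psi_\beta}{\partial z_\beta}=\frac{\theta_i}{20r_i}\sum_{\beta\in B_i}\sum_{\alpha\supseteq\beta}\frac{p_\alpha}{c_\beta}\,\mathbb E_{\mu_z}\Big[\psi'(h_i)\,\psi'\Big(\frac{D_{\alpha,i}}{r_{\alpha,i}}\Big)e_{\beta\setminus i}\chi_{\beta\setminus i}\Big]. \tag{8}$$
Every term is non-negative, because
$$e_\xi\chi_\xi=\prod_{l\in\xi}\frac{1-m_lu_l}{\sqrt{1-m_l^2}}>0.$$

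Suppose $\alpha$ is good. The factor indexed by $l$ has conditional mean at least $\sqrt{1-\theta_l^2}$, so $\mathbb E_{\mu_z}[e_{\beta\setminus i}\chi_{\beta\setminus i}]\ge3/4$.

In the marginal of $\mu_z$ on $\alpha$, each $u_l$ still has conditional mean at most $\theta_l$ in absolute value. The density of this marginal with respect to the uniform law therefore has second moment at most $\prod_{l\in\alpha}(1+\theta_l^2)\le2$. Draw $Z$ and then $u\sim\mu_Z$. By Chebyshev's inequality and Cauchy–Schwarz,
$$\Pr\big[|h_i|>1\ \text{ or }\ |D_{\alpha,i}|>r_{\alpha,i}\big]\le0.04+\sqrt{0.02}<1/4 .$$
Outside this event both factors $\psi'$ equal 1. Since $e_{\beta\setminus i}$ has second moment 1, the expectation in (8), averaged over $Z$, is at least $3/4-1/2$.

Lemma 10 now gives $\sum_i\theta_i\gamma_i^*/r_i\lesssim\epsilon$. By Hölder's inequality and (7),
$$\sum_i(\theta_i\gamma_i^*)^{2/3}\le\Big(\sum_i\frac{\theta_i\gamma_i^*}{r_i}\Big)^{2/3}\Big(\sum_ir_i^2\Big)^{1/3}\lesssim(\epsilon R)^{2/3}.\qquad\square$$

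PROOF OF THEOREM 2. Choose a distribution on orderings that maximizes $J=\sum_i\bar\gamma_i^{2/3}$, where $\bar\gamma_i=\mathbb E\gamma_i>0$. By first-order optimality, every ordering satisfies $\sum_i\gamma_i\bar\gamma_i^{-1/3}\le J$, with equality on the support.

This sum equals $\sum_{\beta\ne\emptyset}c_\beta\bar\gamma_{\mathrm{last}(\beta)}^{-1/3}$. Sorting the attributes by decreasing $\bar\gamma_i$ maximizes all its terms at once. Hence
$$J=\sum_{\beta\ne\emptyset}c_\beta\max_{i\in\beta}\bar\gamma_i^{-1/3}, \tag{9}$$
and in every ordering in the support, the last attribute of each $\beta$ attains this maximum.

Draw an ordering and set $\theta_i^2=\min\{1/4,\ \gamma_i/(8j\bar\gamma_i)\}$. By Markov's inequality, each $\alpha$ is good with probability at least $1/2$. If $\gamma_i^*>0$, then $i$ lies in a good set, so $\theta_i^2<1/4$. In all cases, therefore,
$$(\theta_i\gamma_i^*)^{2/3}\ge\gamma_i^*\,(8j\bar\gamma_i)^{-1/3}.$$
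Sum over $i$ and take expectations. By (9), the right side has expected sum at least $\frac12(8j)^{-1/3}J$. Lemma 11 gives $J^{3/2}\lesssim\sqrt j\,\epsilon R$.

Finally take $\lambda_i=\bar\gamma_i^{2/3}/J$. By (9),
$$\sum_\beta c_\beta/\sqrt{\lambda_\beta}=1+J^{3/2}\lesssim\sqrt j\,\epsilon R.$$
Since $p$ was arbitrary, Lemmas 3 and 9 complete the proof. □

### 4.3 Random Tilts

The next bound has no loss in the order. It applies when a symmetric difference of several relevant sets is rarely relevant itself.

THEOREM 12. *Fix a workload and weights $p$. Put $\gamma_p=\sum_\beta c_\beta$ and $\nu(\beta)=c_\beta/\gamma_p$, and let $\beta_0,\beta_1,\dots$ be independent samples from $\nu$. Suppose that $S\subseteq B$ and $b>0$ satisfy $\nu(S)\ge1/2$ and*
$$\sum_{n\ge0}\frac{b^n}{n!}\Pr[\beta_0\triangle\cdots\triangle\beta_n\in S]\le Q. \tag{10}$$
*Then $\sqrt b\,\gamma_p\le K_Q\,\epsilon R$, where $K_Q$ depends only on $Q$.*

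PROOF. Let $f\in\mathbb R^B$ be a centered Gaussian vector with covariance $\Sigma=b\operatorname{diag}(\nu)$. Between any two smooth positive probability densities on Euclidean space, the Brenier–McCann transport map is a smooth diffeomorphism and is the gradient of a convex function [5, Corollary 5]. We may thus write $Z=Y(f)$, where the Jacobian $H$ of $Y$ is symmetric and positive definite.

*Privacy bounds $H^{-1}$.* Put
$$w_u=2^{-k}e^{\langle f,a_u\rangle-b/2},\qquad M=\sum_uw_ua_ua_u^\top .$$
Each $\langle f,a_u\rangle$ has variance $b$, so $\mathbb E\|w\|_1=1$ and $\mathbb EM=I$. As a function of $z=Y(f)$, the field $Fw$ has Jacobian $MH^{-1}$, whose trace is non-negative. Lemma 10 gives
$$\mathbb E\operatorname{tr}(MH^{-1})\le4\epsilon. \tag{11}$$

*Accuracy bounds $H$.* For $\alpha\in A$ and $u\in U$, let $v$ agree with $a_u$ on the subsets of $\alpha$ and vanish elsewhere. Then $\langle v,Z\rangle=Z^\alpha(u)$. Let $d_\alpha^2=v^\top\Sigma^{-1}v$, and note that $\sum_\alpha p_\alpha d_\alpha^2=\gamma_p^2/b$.

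The variable $G=\langle v,\Sigma^{-1}f\rangle/d_\alpha$ is standard normal and independent of $f-Gv/d_\alpha$. Conditioned on the latter, $Z^\alpha(u)$ is an increasing function $\phi(G)$ with derivative $v^\top Hv/d_\alpha$.

Choose $t$ so that $\Pr[|G|>t]=\zeta:=1/(32Q)$. By monotonicity,
$$\mathbb E\big[\phi'(G)\mathbf 1_{|G|\le t}\big]\le\phi(t)-\phi(-t)\le(4/\zeta)\,\mathbb E|\phi(G)|.$$
Let $W=\sum_\alpha p_\alpha\mathbb E_u[\mathbf 1_{|G|\le t}\,vv^\top]$. Averaging the last bound gives
$$\mathbb E\operatorname{tr}(WH)\lesssim QR\sum_\alpha p_\alpha d_\alpha\le QR\gamma_p/\sqrt b. \tag{12}$$
Write $D=\operatorname{diag}(c_\beta)$. Without the indicators, $W$ would equal $D^2$. Hence $W=DPD$, where $0\preceq P\preceq I$ and $\mathbb E(I-P)=\zeta I$.

*The matrix $M$ is well spread.* Let $M_S$ be the principal submatrix of $M$ on $S$, and put
$$m_q=\mathbb E\sum_{\beta\in S}\nu(\beta)(M_S^q)_{\beta\beta}.$$
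These are the moments of a positive measure on $[0,\infty)$, and $m_1=\nu(S)\ge1/2$. Taking the Gaussian expectation and expanding the exponential,
$$\mathbb EM_{\beta\beta'}^2=\mathbb E_u\Big[\chi_{\beta\triangle\beta'}(u)\,e^{b\sum_\xi\nu(\xi)\chi_\xi(u)}\Big]=\sum_{n\ge0}\frac{b^n}{n!}\Pr[\beta_1\triangle\cdots\triangle\beta_n=\beta\triangle\beta'].$$
So $m_2\le Q$ by (10). Hölder's inequality $m_1^3\le m_{1/2}^2m_2$ yields $m_{1/2}\ge(8Q)^{-1/2}=2\sqrt\zeta$.

*Combining the bounds.* Let $V$ have rows $\sqrt{w_u}\,a_u^\top$, so that $V^\top V=M$. Let $V_S$ consist of its columns in $S$, which are linearly independent. Let $O$ equal $V_SM_S^{-1/2}$ on those columns and zero on the others. Then $O$ has operator norm 1, and
$$\mathbb E\operatorname{tr}(V^\top OD)=\gamma_pm_{1/2}\ge2\sqrt\zeta\,\gamma_p.$$
By Cauchy–Schwarz for the trace inner product,
$$\operatorname{tr}(V^\top O(I-P)D)\le\sqrt{\operatorname{tr}(MD)\operatorname{tr}((I-P)D)},$$
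$$\operatorname{tr}(V^\top OPD)\le\sqrt{\operatorname{tr}(MH^{-1})\operatorname{tr}(WH)}.$$
The first right side has expectation at most $\sqrt\zeta\,\gamma_p$. Adding the inequalities and using (11) and (12), we obtain
$$\zeta\gamma_p^2\lesssim\epsilon\,QR\gamma_p/\sqrt b.\qquad\square$$

### 4.4 The Complete Workloads

LEMMA 13. *There are absolute constants $j_0,L_0,Q$ with the following property. For $A_{j,k}$ with uniform $p$, if $j\ge j_0$ and $L\ge L_0$, then the hypotheses of Theorem 12 hold for some $S$ and some $b\gtrsim L$.*

PROOF. Write $P_n$ for the probability in (10). We split at a small absolute constant $\omega\le1/2$, chosen in the first case.

*Case $j\le\omega k$.* Take $S=B$, and regard the partial symmetric differences as a walk. Call a step from $\xi$ to $\xi\triangle\beta$ *bad* if $|\beta|<7j/8$ or $|\beta\cap\xi|>j/8$.

Comparing the $i$th term of $\gamma$ in (3) with the $j$th gives $\Pr[|\beta|=i]\le2^{j/2}(2j/k)^{(j-i)/2}$. Given its size, $\beta$ is uniform. So if $|\xi|\le t$ and $j\le t\le k$, the step is bad with probability at most
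$$j2^{j/2}(2j/k)^{j/16}+2^j(t/k)^{j/8}\le(Kt/k)^{j/16},$$
for an absolute constant $K\ge1$.

A step that is not bad increases the size by at least $5j/8$, and no step decreases it by more than $j$. Suppose $\beta_0\triangle\cdots\triangle\beta_n\in B$, and let $1\le m\le n$. Before each of the last $m+1$ steps, the size is at most $(m+2)j\le3mj$. The number $r$ of bad steps among them satisfies $5(m+1-r)/8-r\le1$, so $r\ge m/7$.

A union bound over the positions of the bad steps gives an absolute constant $K'\ge3K$ such that
$$P_n\le(K'mj/k)^{jm/112}\qquad\text{whenever }1\le m\le n\text{ and }K'mj\le k.$$
Set $\omega=1/(eK')$, $n_0=\lfloor\omega k/j\rfloor\ge\omega k/(2j)$, and $b=\omega k/224$.

For $1\le n\le n_0$, take $m=n$. If $j_0$ is large enough, then
$$\frac{b^nP_n}{n!}\le\Big[\frac{ek}n\Big(\frac{K'nj}k\Big)^{j/112}\Big]^n\le\big[e^2K'je^{-j/112}\big]^n\le2^{-n}.$$
For $n>n_0$, taking $m=n_0$ gives $P_n\le e^{-b}$. The sum in (10) is thus at most 3, and $b\gtrsim k\gtrsim L$.

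*Case $j>\omega k$.* By (4), (5), and Cauchy–Schwarz, every event $E$ satisfies $\nu(E)\le K_\omega\sqrt{\nu_\tau(E)}$.

For fixed $\xi$ and $\beta\sim\nu_\tau$, the size $|\beta\triangle\xi|$ is a sum of $k$ independent indicators with mean
$$\tau k+(1-2\tau)|\xi|. \tag{13}$$
Put $t=\tau(1-2\tau)k/4$ and $b=t^2/k\gtrsim L-1$. By Hoeffding's inequality, a deviation of at least $t$ from (13) in a specified direction has $\nu$-probability at most $K_\omega e^{-b}$.

Let $S=\{\beta\in B:|\beta|\le\tau k+t\}$. If $L_0$ is large enough, then $\nu(S)\ge1/2$ and $b\gtrsim L$.

For $n\ge1$, let $\xi=\beta_1\triangle\cdots\triangle\beta_n$. Conditioning on $\beta_2,\dots,\beta_n$ shows that $|\xi|\ge\tau k-t\ge\tau k/2$, except with probability $K_\omega e^{-b}$. For such $\xi$, the value (13) is at least $\tau k+2t$, so $\beta_0\triangle\xi\in S$ requires another deviation of $t$. Hence $P_n\le2K_\omega e^{-b}$, and the sum in (10) is at most $1+2K_\omega$. □

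PROOF OF THEOREM 1. By Theorem 8 and Lemma 9, it remains to show that $\epsilon R\gtrsim\sqrt L\,\gamma$. If $L<L_0$, this follows from Lemma 9. If $j<j_0$, it follows from Theorem 2 and (3). Otherwise it follows from Theorem 12 and Lemma 13. □

## 5. AN ALTERNATE APPROACH TO INTEGRALITY

Step 3 of **Release** is an integer program. As in [1], one can instead solve its linear relaxation and round. Spencer's partial coloring method [16] allows this without changing the order of the error.

We use the following theorem of Lovett and Meka [13]. Take a point of $[0,1]^m$, vectors $v_l$, and thresholds $t_l\ge0$ with $\sum_le^{-t_l^2/16}\le m/16$. In expected time polynomial in the input size and $1/\zeta$, the point can be moved within the cube so that half its coordinates are within $\zeta$ of $\{0,1\}$, while its inner product with each $v_l$ changes by at most $t_l\|v_l\|_2$.

Order $B$ by increasing $\sigma_\beta$, so that the $l$th set satisfies $l\le s^2\sigma_\beta^2$. Apply the theorem repeatedly to the fractional parts of the $m$ unfinished cells. Use the rows of $F$ as vectors, with $\zeta=2^{-k}$ and $t_l=8\sqrt{\log_+(32l/m)}$. The required sum is at most $m/24$. At the end, round every cell to the nearest integer.

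Since $m$ at least halves in each round, the $l$th coefficient changes in total by $O(\sqrt l)=O(s\sigma_\beta)$. Marginal $\alpha$ therefore changes by $O(s\rho_\alpha)$, which is within both bounds of Lemma 7. Given $y$, this takes expected time polynomial in $2^k$ and the bit length of $y$.

## 6. CONCLUSIONS

We have determined the error of private, consistent release of all $j$-way marginals, uniformly in the order, the number of attributes, and the failure probability. For every other workload we have determined it within a factor $O(\sqrt j)$.

Three questions remain. First, we do not know a formula that is accurate up to an absolute constant for every workload. Second, our lower bounds range over data sets of all sizes, and smaller error is possible for small data sets [8, 15]. Third, we assume exact samples from our data-independent noise distributions and have not bounded the cost of producing them.

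## 7. REFERENCES

[1] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: A holistic solution to contingency table release. In *PODS*, 2007.

[2] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[3] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 37, 1966.

[4] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[5] D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. arXiv:1902.07621, 2019.

[6] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817, 2020.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

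[8] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[9] B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. arXiv:2012.09116, 2020.

[10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[11] B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16, 2006.

[12] C. J. Lebeda, A. Nikolov, and H. Tang. Weighted Fourier factorizations: Optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499, 2025.

[13] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. In *FOCS*, 2012.

[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[15] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. In *SODA*, 2023. arXiv:2208.07410.

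[16] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289, 1985.

[17] Y. Xiao, G. He, D. Zhang, and D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. In *NeurIPS*, 2023.

[18] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
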